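\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{A Short Proof of the Exact Reconstruction Conditions for Regularized Modified Basis Pursuit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the exact recovery theorem of Lu and Vaswani for regularized modified basis pursuit (reg-mod-BP). The original proof builds a dual certificate as an infinite series. Ours splits the reconstruction error into three parts and combines two scalar inequalities. It also gives a stronger result. If the support estimate has size $k$ and misses $u$ indices, then $\delta_k<1$ and $\delta_u+\theta_{u,u}+2\theta_{k,u}^2/(1-\delta_k)<1$ suffice, where $\delta$ and $\theta$ are the restricted isometry and orthogonality constants. An example shows that recovery can fail when the last inequality becomes an equality.
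\end{abstract}

\section{Introduction}
In this work, we give a short proof of the exact recovery theorem for regularized modified basis pursuit (reg-mod-BP) due to Lu and Vaswani \cite[Theorem 1]{LV}. Reg-mod-BP, stated in (\ref{rmc}), reconstructs a sparse vector $x$ from $y=Ax$ with the help of an imperfect support estimate $T$ and an imperfect estimate of the values of $x$ on $T$. We show that the hypotheses of their theorem imply a simpler condition, and that this condition forces the reconstruction error to vanish. No earlier recovery result is used in the proof.

Basis pursuit (BP) \cite{CDS} minimizes $\|\beta\|_1$ subject to $y=A\beta$. Cand\`es and Tao \cite{CT} proved exact recovery for BP by constructing a dual certificate through successive corrections. Vaswani and Lu \cite{VL} adapted that construction to modified compressive sensing (mod-CS),
\begin{equation}
\min_\beta \|\beta_{T^c}\|_1 \ \text{ subject to } \ y=A\beta, \label{mc}
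\end{equation}
and \cite{LV} extended it to reg-mod-BP. We know of no other published proof of the theorem of \cite{LV}.

Other analyses of partial support knowledge work directly with the reconstruction error. Jacques \cite{Jac} cuts it into sorted blocks, following Cand\`es \cite{Can}. Bandeira et al.~\cite{BSV} project away the columns indexed by $T$ and then apply results for BP. Friedlander et al.~\cite{FMSY} and Chen and Li \cite{CL} treat weighted $\ell_1$ minimization. These results are stated under hypotheses different from those of \cite{LV}.

The work closest to ours in method is that of Cai and Zhang \cite{CZ}, who proved that $\delta_s+\theta_{s,s}<1$ suffices for BP to recover $s$-sparse vectors. From them we take the idea of separating the largest entries of the error and treating all the others at once. Our Lemma \ref{lem} is their Lemma 5.1 in a different normalization. Xu and Xu \cite{XX} simplified the BP result by writing a vector as a convex combination of sparse vectors. We prove the lemma by thresholding, so that no decomposition has to be constructed. Our main observation is that two applications of it give the whole theorem of \cite{LV}.

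Sec.~II recalls reg-mod-BP. Sec.~III states the result, discusses it and proves it. Sec.~IV works out an example, and Sec.~V concludes. The entire proof consists of Sec.~III-C and the few lines of the Appendix.

\subsection{Notation and Problem Definition}
Let $A$ be a real $n\times m$ matrix and $A'$ its transpose. For $S\subseteq\{1,\dots,m\}$, we write $S^c$ for the complement, $|S|$ for the size, $b_S$ for the restriction of a vector $b$ to $S$, and $A_S$ for the matrix formed by the columns indexed by $S$. The all-ones vector is $\one$.

The unknown vector $x$ has support $N$. We are given $y:=Ax$, an index set $T$, a vector $\hat\mu_T$ and a number $\rho$ with
\begin{equation}
\|x_T-\hat\mu_T\|_\infty\le\rho. \label{feas}
\end{equation}
The missed part of the support is $\Delta:=N\setminus T$. Throughout, $k:=|T|$ and $u:=|\Delta|$.

The restricted isometry constant $\delta_s$ and the restricted orthogonality constant $\theta_{s_1,s_2}$ \cite{CT} are the least nonnegative numbers for which
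\[
\big|\,\|A_Sc\|_2^2-\|c\|_2^2\,\big|\le\delta_s\|c\|_2^2,
\qquad
|c_1'A_{S_1}'A_{S_2}c_2|\le\theta_{s_1,s_2}\|c_1\|_2\|c_2\|_2
\]
hold for all vectors $c,c_1,c_2$ whenever $|S|\le s$ and $S_1,S_2$ are disjoint with $|S_1|\le s_1$, $|S_2|\le s_2$. They are non-decreasing in each index, and $\theta$ is symmetric. For such sets,
\begin{equation}
\|A_S'A_Sc\|_2\ge(1-\delta_s)\|c\|_2,
\qquad
\|A_{S_1}'A_{S_2}c_2\|_2\le\theta_{s_1,s_2}\|c_2\|_2. \label{basic}
\end{equation}
The first bound follows from $\|A_Sc\|_2^2\le\|c\|_2\|A_S'A_Sc\|_2$, and the second by maximizing over unit vectors $c_1$. As in \cite{VL,LV}, let
\begin{equation}
a_k(s,\check s):=\frac{\theta_{\check s,s}+\dfrac{\theta_{\check s,k}\,\theta_{s,k}}{1-\delta_k}}{1-\delta_s-\dfrac{\theta_{s,k}^2}{1-\delta_k}}. \label{defa}
\end{equation}

\section{Regularized Modified Basis Pursuit}
Reg-mod-BP adds to mod-CS a box constraint around the signal estimate:
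\begin{equation}
\min_\beta\|\beta_{T^c}\|_1 \ \text{ subject to } \ y=A\beta \ \text{ and } \ \|\beta_T-\hat\mu_T\|_\infty\le\rho. \label{rmc}
\end{equation}
The box shrinks the feasible set, and by (\ref{feas}) it does not exclude $x$. Hence, if $x$ is the unique minimizer of (\ref{mc}), it is also the unique minimizer of (\ref{rmc}).

In \cite{LV} the box enters the recovery conditions through an integer $k_b$, defined as follows. Choose sets of active constraints
\[
G_+\subseteq\{i\in T: x_i-\hat\mu_i=\rho\},\qquad G_-\subseteq\{i\in T: x_i-\hat\mu_i=-\rho\},
\]
and put $B:=T\setminus(G_+\cup G_-)$, $M:=I-A_B(A_B'A_B)^{-1}A_B'$ and $w:=MA_\Delta(A_\Delta'MA_\Delta)^{-1}\mathrm{sgn}(x_\Delta)$. Call the choice good if $A_i'w>0$ for $i\in G_+$ and $A_i'w<0$ for $i\in G_-$. Then $k_b$ is the least value of $|B|$ over all good choices. We need this definition only to state their theorem. The proof uses nothing about $k_b$ except that $0\le k_b\le k$.

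\section{Exact Reconstruction Conditions}
Sec.~III-A states the theorem of Lu and Vaswani and the stronger form that we prove. Sec.~III-B gives the one lemma needed, and Sec.~III-C proves both theorems.

\subsection{Exact Reconstruction Result}

\begin{theorem}[Lu and Vaswani \cite{LV}]\label{thm1}
In the setting of Sec.~I-A, suppose that
\begin{enumerate}
\item $\delta_{k+u}<1$ and $\delta_{2u}+\delta_k+\theta_{k,2u}^2<1$, and
\item $a_k(2u,u)+a_{k_b}(u,u)<1$.
\end{enumerate}
Then (\ref{rmc}) has $x$ as its unique minimizer.
\end{theorem}

\begin{theorem}[Stronger Form]\label{thm2}
In the setting of Sec.~I-A, suppose that
\begin{equation}
\delta_k<1\qquad\text{and}\qquad \delta_u+\theta_{u,u}+\frac{2\theta_{k,u}^2}{1-\delta_k}<1. \label{cond}
\end{equation}
Then both (\ref{mc}) and (\ref{rmc}) have $x$ as their unique minimizer.
\end{theorem}

In the notation of (\ref{defa}), condition (\ref{cond}) says that $a_k(u,u)<1$ and that the denominators in it are positive.

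\begin{remark}[Comparison with the original proof]
The proof in \cite{LV} has three lemmas. The first is a uniqueness criterion in terms of a dual vector. The other two use projections and inverse Gram matrices to build approximate dual vectors, each with an exceptional set. The third lemma is then applied infinitely often, and one checks the convergence of an alternating series and the cancellations in it. All of these steps disappear here. The only trace of the projections is the elimination of one scalar unknown from two inequalities.
\end{remark}

\begin{remark}[Role of the active constraints]
We show below that the hypotheses of Theorem \ref{thm1} imply (\ref{cond}) for every value of $k_b\le k$. So whenever Theorem \ref{thm1} applies, mod-CS already recovers $x$. This is why the proof can ignore the box. The simulations of \cite{LV} do contain cases in which reg-mod-BP succeeds and mod-CS fails, but such cases lie outside the range of both theorems.
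\end{remark}

\begin{remark}[Comparison with BP and mod-CS results]
For $k=0$, Theorem \ref{thm2} is the BP result of \cite{CZ}. It also contains the mod-CS theorem \cite[Theorem 1]{VL}, whose hypotheses are those of Theorem \ref{thm1} with $k_b=k$.
\end{remark}

\subsection{Proof of Theorems \ref{thm1} and \ref{thm2}: Key Lemma}
A vector with $u$ nonzero entries of equal magnitude and with $\ell_2$ norm $q$ has $\ell_1$ norm $q\sqrt u$ and $\ell_\infty$ norm $q/\sqrt u$. The lemma says that these last two bounds alone, without any sparsity, give the orthogonality estimate in (\ref{basic}).

\begin{lemma}[{cf.\ \cite[Lemma 5.1]{CZ}}]\label{lem}
Let $S$ and $R$ be disjoint index sets, and let $u\ge1$. If a vector $g$ indexed by $R$ satisfies $\|g\|_1\le q\sqrt u$ and $\|g\|_\infty\le q/\sqrt u$, then
\[
\|A_S'A_R\,g\|_2\le\theta_{|S|,u}\,q .
\]
\end{lemma}

{\em Proof:} See the Appendix.

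\subsection{Proof of Theorems \ref{thm1} and \ref{thm2}}

{\em Proof of Theorem \ref{thm2}:} The vector $x$ is feasible for both programs. So it is enough to take any $\beta$ with $A\beta=y$ and $\|\beta_{T^c}\|_1\le\|x_{T^c}\|_1=\|x_\Delta\|_1$, and to show that $h:=\beta-x$ is zero. Note that $Ah=0$. If $u=0$, then $h_{T^c}=0$, and $\delta_k<1$ gives $h=0$. Assume now that $u\ge1$.

Let $D\subseteq T^c$ index $u$ entries of $h_{T^c}$ of largest magnitude, let $R:=T^c\setminus D$, and put
\[
p:=\|h_T\|_2,\qquad q:=\|h_D\|_2 .
\]
By the choice of $D$, we have $\|h_R\|_\infty\le q/\sqrt u$ and $\|h_\Delta\|_1\le\|h_D\|_1$. Since $x$ vanishes on $T^c\setminus\Delta$, we also have
\begin{equation}
\|h_R\|_1\le\|h_{T^c\setminus\Delta}\|_1=\|\beta_{T^c}\|_1-\|\beta_\Delta\|_1\le\|x_\Delta\|_1-\|\beta_\Delta\|_1\le\|h_\Delta\|_1\le\|h_D\|_1\le q\sqrt u. \label{cone}
\end{equation}
Thus Lemma \ref{lem} applies to $g=h_R$.

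Multiply $A_Th_T+A_Dh_D+A_Rh_R=0$ first by $A_T'$ and then by $A_D'$. By (\ref{basic}) and Lemma \ref{lem},
\begin{align}
(1-\delta_k)\,p&\le\|A_T'A_Dh_D\|_2+\|A_T'A_Rh_R\|_2\le 2\theta_{k,u}\,q, \label{ineqp}\\
(1-\delta_u)\,q&\le\|A_D'A_Th_T\|_2+\|A_D'A_Rh_R\|_2\le \theta_{k,u}\,p+\theta_{u,u}\,q. \label{ineqq}
\end{align}
Substituting (\ref{ineqp}) into (\ref{ineqq}) gives
\[
q\le\Big(\delta_u+\theta_{u,u}+\frac{2\theta_{k,u}^2}{1-\delta_k}\Big)q ,
\]
so $q=0$ by (\ref{cond}). Then $p=0$ by (\ref{ineqp}) and $h_R=0$ by (\ref{cone}). Hence $h=0$. \hfill$\blacksquare$

\medskip
{\em Proof of Theorem \ref{thm1}:} Condition 1 gives $\delta_k<1$ and
\[
(1-\delta_{2u})(1-\delta_k)\ge1-\delta_{2u}-\delta_k>\theta_{k,2u}^2 .
\]
So the denominator of $a_k(2u,u)$ is positive. Since $k_b\le k$, the denominator of $a_{k_b}(u,u)$ is at least as large, and therefore $a_{k_b}(u,u)\ge0$. Condition 2 now gives $a_k(2u,u)<1$, that is,
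\[
\delta_{2u}+\theta_{u,2u}+\frac{\theta_{k,u}\,\theta_{k,2u}+\theta_{k,2u}^2}{1-\delta_k}<1 .
\]
Lowering each index $2u$ to $u$ does not increase the left side. Thus (\ref{cond}) holds, and Theorem \ref{thm2} applies. \hfill$\blacksquare$

\section{An Example}
This section is not needed for the proof. It compares the conditions on a matrix whose constants can be computed exactly. Matrices of this kind are standard extremal examples; see, e.g., \cite[proof of Theorem 3.2]{CL}.

Let $\eta:=1/(m-1)$. The matrix $(1+\eta)I-\eta\one\one'$ is positive semidefinite, and its null space is spanned by $\one$. It therefore equals $A'A$ for some $(m-1)\times m$ matrix $A$ with $A\one=0$. Its $s\times s$ principal blocks have the eigenvalue $1-(s-1)\eta$ once and the eigenvalue $1+\eta$ otherwise, and all its off-diagonal entries equal $-\eta$. Hence
\[
\delta_s=(s-1)\eta\quad(1\le s\le m),\qquad \theta_{s_1,s_2}=\eta\sqrt{s_1s_2}\quad(s_1+s_2\le m).
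\]
For $k,u\ge1$ with $k+2u\le m$, we get $\delta_k<1$ and
\begin{equation}
\delta_u+\theta_{u,u}+\frac{2\theta_{k,u}^2}{1-\delta_k}=\frac{1}{m-1}\Big(\frac{2um}{m-k}-1\Big). \label{ex}
\end{equation}
So (\ref{cond}) holds exactly when $k+2u<m$. This agrees with the sharp coherence condition of Herzet et al.~\cite{HSIG}, which in our notation is $\eta<1/(k+2u-1)$.

When $k+2u=m$, the quantity (\ref{ex}) equals $1$, and uniqueness can fail. Take any $\rho>0$, and let $x_T=\hat\mu_T=\one$, $x_\Delta=-\rho\one$, and $x_i=0$ at the other $u$ indices. Then $x$ and $x+\rho\one$ are both feasible for (\ref{rmc}), and both have cost $u\rho$. Thus, for every $k,u\ge1$, the second inequality in (\ref{cond}) cannot be relaxed to allow equality.

Finally, take $m=101$ and $k=80$. Theorem \ref{thm2} covers all $u\le10$, whereas condition 1 of Theorem \ref{thm1} already fails at $u=7$, where $\delta_{2u}+\delta_k+\theta_{k,2u}^2=1.032$. For $u=1$, Theorem \ref{thm1} does apply: $\delta_{k+1}=0.8$, the same sum is $0.816$, $a_k(2,1)=\sqrt2/19$ and $a_{k_b}(1,1)\le1/20$. Here $\delta_{k+2u}=0.81$, so the hypotheses of Theorem \ref{thm1} do not imply the condition $\delta_{2u}^2+2\delta_{k+2u}<1$ of \cite{Jac}.

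\section{Conclusions}
We proved the exact recovery theorem for reg-mod-BP from the two inequalities (\ref{ineqp}) and (\ref{ineqq}), without constructing a dual certificate. The argument needs only the weaker condition (\ref{cond}), whose threshold cannot be raised. Because this condition also guarantees recovery by mod-CS, an explanation of the observed benefit of active constraints must concern matrices that violate it.

\appendix[Proof of Lemma \ref{lem}]
Fix a unit vector $c$ indexed by $S$, and let $v:=A_R'A_Sc$. It is enough to show that $g'v\le\theta_{|S|,u}\,q$.

Let $E\subseteq R$ index $u$ entries of $v$ of largest magnitude, and let $t$ be the least of these $u$ magnitudes. If $|R|<u$, take $E:=R$ and $t:=0$ instead. In both cases $|v_i|\ge t$ on $E$, $|v_i|\le t$ on $R\setminus E$, and $t|E|=tu$. Therefore
\[
g'v\le t\|g\|_1+\sum_{i\in E}|g_i|\,(|v_i|-t)
\le tq\sqrt u+\frac{q}{\sqrt u}\big(\|v_E\|_1-tu\big)
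=\frac{q}{\sqrt u}\|v_E\|_1\le q\,\|v_E\|_2 .
\]
By (\ref{basic}), $\|v_E\|_2=\|A_E'A_Sc\|_2\le\theta_{|S|,u}$, which completes the proof. \hfill$\blacksquare$

The thresholding step is the classical duality between the sum of the $u$ largest magnitudes and the norm $\max(\|\cdot\|_\infty,\|\cdot\|_1/u)$; see, e.g., \cite[Ch.~IV]{Bha}.

\end{document}
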